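# Locating the Null Intervals of a Functional Principal Component: Minimax Rates and Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how accurately one can learn the intervals on which a functional principal component vanishes. Suppose that the curves have mean-square Hölder smoothness $\beta$ and bounded kurtosis, that the component has an isolated eigenvalue, and that it leaves zero at least as fast as the $\alpha$th power of the distance, where $\alpha\ge\beta$. Each of $n$ curves is measured at $m$ equally spaced points with bounded noise variance $\sigma^2$, and $\log m$ is small relative to $n$. When the null intervals and the lobes of the component have a fixed minimal length, the minimax error for the endpoints is of order
$$(n^{-1/2}+m^{-\beta})^{1/(\alpha-\beta)}+\{\sigma^2/(nm)\}^{1/(2\alpha+1)}+m^{-1},$$
where the first term is absent if $\alpha=\beta$. We also find the rate when the minimal length shrinks, the length below which the intervals cannot be counted, and the corresponding results for noisy uniform random designs with $\beta\ge1/2$. An estimator that does not use $\alpha$ achieves these limits up to logarithmic factors. For fully observed Gaussian curves with $\beta$-Hölder paths and $\alpha=\beta$, a finite sample gives the endpoints without any error, with high probability. On one such process, the support-penalized criterion of interpretable functional principal component analysis has error at least of order $n^{-1/(2\alpha)}$, however it is tuned.

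**Key words:** Exact recovery; Functional data analysis; Interpretability; Minimax rate; Null region; Support recovery.

## 1. Introduction

A functional principal component (FPC) that vanishes on part of its domain tells the analyst when a mode of variation is present and when it is absent. Following work on regression by James et al. (2009), Lin, Wang, and Cao (2016) introduced interpretable functional principal component analysis (iFPCA), which penalizes the length of the support in order to find these regions. Chen and Lei (2015) and Nie and Cao (2020) proposed other penalties, and Battagliola and Bauer (2025) used block structure in the covariance. The theory of Lin et al. and of Chen and Lei concerns the distance between the estimated and true eigenfunctions. So do the minimax results of Belhakem et al. (2025), Bourarach et al. (2026), Holzmann and Wilk (2026), and Yan and Yao (2026). Hall and Vial (2006) studied the extrema of FPCs. To our knowledge, no published result gives the optimal accuracy for the null intervals themselves, although finding them is the purpose of localization.

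There is a natural guess. An FPC is estimated with error $n^{-1/2}$. If it grows like $(t-\tau)^\alpha$ after an endpoint $\tau$, it stays below this error over a distance $n^{-1/(2\alpha)}$. For cubic splines this distance is $n^{-1/6}$, which would make precise localization hopeless.

In this article we show that the guess is wrong. It gives the length of the shortest null interval that can be *detected*, but the endpoints of a longer interval can be *located* much more accurately. On a null interval the empirical FPC consists only of estimation error. That error is as smooth as the curves, so it can be extrapolated across the endpoint and removed. For curves of smoothness $\beta$, the error left at distance $h$ is $n^{-1/2}h^\beta$. Comparing this with $h^\alpha$ gives the rate $n^{-1/\{2(\alpha-\beta)\}}$. It is faster than root-$n$ when $\alpha<\beta+1$, and it becomes exact recovery when $\alpha=\beta$.

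Under the smoothness, moment, eigengap and growth conditions of Section 4, our main theorem determines both the detection length and the localization error up to constants. It covers equally spaced designs, and noisy uniform random designs with $\beta\ge1/2$ and as few as two points per curve. We then give an adaptive estimator and prove exact recovery for fully observed Gaussian curves. Finally, we exhibit a process whose null intervals can be recovered exactly, but on which no tuning of the iFPCA criterion improves on $n^{-1/(2\alpha)}$.

Several ingredients have precedents. The exponent $1/(2\alpha+1)$ in our noise term is known for cusps and thresholds in regression (Raimondo, 1998; Mallik et al., 2013). Kneip et al. (2016) applied local differences to a cross-covariance to locate points of impact. Davis and Monroe (1984) studied the critical problem of a randomly started square-root signal in Brownian noise. Selecting a simple fit subject to multiscale tests is in the spirit of Frick et al. (2014).

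Section 2 fixes notation and Section 3 constructs the estimators. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses their scope. All proofs are in Section 7.

## 2. Preliminaries

Let $X$ be a measurable, mean-square continuous process on $[0,1]$ with mean zero. Its covariance operator $\mathcal C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\xi_1,\xi_2,\ldots$. Fix $k$, and write $\xi=\xi_k$ and $\lambda=\lambda_k$. We use $\|\cdot\|$ for the norm of $L^2[0,1]$ and for the operator norm. For a random variable $V$, put $\|V\|_2=(\mathbb EV^2)^{1/2}$.

For $\beta>0$ let $\beta'=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_{\beta,I}$ is the largest of the suprema over $I$ of $|f|,\ldots,|f^{(\beta')}|$ and of $|f^{(\beta')}(s)-f^{(\beta')}(t)|/|s-t|^{\beta-\beta'}$. We omit $I$ when it is $[0,1]$.

A *null interval* is a maximal open interval in $(0,1)$ on which $\xi=0$. Let $\mathcal N$ be the ordered list of null intervals. For two lists of equal size, $D(\mathcal N,\mathcal N')$ is the largest distance between corresponding endpoints. For lists of different sizes, $D=1$.

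Let $X_1,\ldots,X_n$ be independent copies of $X$. Unless they are said to be fully observed, the data are the pairs $(T_{ij},Y_{ij})$, where
$$Y_{ij}=X_i(T_{ij})+\sigma\zeta_{ij},\qquad i\le n,\quad j\le m,$$
and $m\ge2$ is even. The errors $\zeta_{ij}$ are i.i.d. with mean zero and variance one. Curves, errors and design points are mutually independent. Following Cai and Yuan (2011), we consider two designs. In the *grid design*, $T_{ij}=j/m$, and we set $\iota=1$. In the *random design*, the $T_{ij}$ are i.i.d. uniform, and we set $\iota=0$.

For fully observed curves let $\widehat{\mathcal C}=n^{-1}\sum_iX_i\otimes X_i$. Let $\|f\|_\gamma^2=\|f\|^2+\gamma\|f''\|^2$ define the norm of Silverman (1996), and let $S(f)$ be the Lebesgue measure of $\{f\ne0\}$. The first interpretable FPC of Lin et al. (2016) maximizes
$$\frac{\langle f,\widehat{\mathcal C}f\rangle}{\|f\|_\gamma^2}-\rho S(f)\tag{1}$$
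over nonzero $f$ in the Sobolev space $W_2^2$.

## 3. Estimating the Null Intervals

### 3.1. *Formulation*

We call an open interval *quiet* if the data are compatible, at every scale, with $\xi$ vanishing there. The estimator reports the longest quiet intervals.

For fully observed curves, let $\widehat\xi$ be the $k$th eigenfunction of $\widehat{\mathcal C}$. Given a constant $\kappa$, call $I$ quiet if
$$\|\widehat\xi\|_{\beta,I}\le\kappa n^{-1/2}.\tag{2}$$
Using the Hölder norm in (2), in place of the supremum norm, performs the extrapolation described in Section 1.

### 3.2. *Method*

For discrete data we start from the identity $\mathbb E\{X(t)\langle X,\xi\rangle\}=\lambda\xi(t)$. It shows that every local contrast of $X$ within a null interval is uncorrelated with the score. We estimate scores from the odd-indexed measurements and contrasts from the even-indexed ones. Fix an integer $r\ge\beta$.

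*Scores.* Form reconstructions $\widetilde X_i^{\rm o}$ and $\widetilde X_i^{\rm e}$ from the odd and even measurements, respectively. In the grid design, the value at $t$ comes from polynomial interpolation through the $r$ nearest points of the given parity. In the random design, divide $[0,1]$ into $J=\lceil c_0\sqrt n\rceil$ equal bins. The value on a bin is $2J/m$ times the sum of the measurements of the given parity in that bin.

Let $\widetilde{\mathcal C}$ be the average of $(\widetilde X_i^{\rm o}\otimes\widetilde X_i^{\rm e}+\widetilde X_i^{\rm e}\otimes\widetilde X_i^{\rm o})/2$ over $i\le n/2$. Let $\widetilde\xi$ be a unit eigenfunction for its $k$th largest eigenvalue. For $i>n/2$, put $\widetilde Z_i=\langle\widetilde X_i^{\rm o},\widetilde\xi\rangle$.

*Contrasts.* Let $h_0=8/m$ in the grid design and $h_0=(nm)^{-1/2}$ in the random design. A *width* is a number $h=2^jh_0\le1$ with integer $j\ge0$. A *window* is an interval $W=(ih,(i+1)h]\subset[0,1]$ with integer $i$. A *contrast* of order $q\in\{0,r\}$ is a function
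$$\psi=h^{-1}\sum_{i=0}^q(-1)^i\binom qi1_{W-ih}$$
whose windows all lie in $[0,1]$. Its *span* is the closure of their union. Put
$$A_i(\psi)=\frac2m\sum_{j\text{ even}}\psi(T_{ij})Y_{ij}.$$

We average by the median of means; see Lugosi and Mendelson (2019). Split the curves with $i>n/2$ into $B$ equal groups, discarding any remainder. Let $\widehat\theta_B(\psi)$ be the median of the group means of $A_i(\psi)\widetilde Z_i$. Define $\widehat v_B^2(\psi)$ in the same way from $A_i(\psi)^2$. With $\Lambda=\log(nm)$ and $B=\lceil2\Lambda\rceil$, call $\psi$ *significant* if
$$|\widehat\theta_B(\psi)|>\kappa\left\{\widehat v_B(\psi)\sqrt{\Lambda/n}+\iota m^{-\beta}h^{\min(\beta,q)}\right\}.\tag{3}$$

### 3.3. *Algorithms*

Let $\ell$ be the minimal length in Assumption 3 below.

> **Algorithm 1** Longest Quiet Intervals
>
> (1) Begin with an empty list.
>
> (2) Find a longest quiet interval disjoint from those already listed.
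>
> (3) If there is none of length at least $\ell/2$, return the list $\widehat{\mathcal N}$, ordered from left to right. Otherwise add the interval and repeat step (2).

> **Algorithm 2** Null Intervals from Discrete Data
>
> (1) Compute the scores $\widetilde Z_i$.
>
> (2) Apply (3) to every contrast.
>
> (3) Call an interval quiet if it contains the span of no significant contrast, and run Algorithm 1.

Under either definition, a limit of quiet intervals is quiet, so longest ones exist. Algorithm 2 needs one eigendecomposition and at most $4nm$ tests, and it runs in polynomial time.

### 3.4. *Tuning Parameters*

Neither procedure uses $\alpha$, and Algorithm 2 does not use $\sigma$. In the random design it uses $\beta$ only through the upper bound $r$. The same holds on a grid with $m^{2\beta}\ge n$, where the last term of (3) may be omitted. The constants $c_0$ and $\kappa$ depend only on $r$, the bound $L$ below, and the desired confidence level.

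## 4. Theoretical Properties

Let $0<\beta\le\alpha$ and $0<\ell\le1/100$.

ASSUMPTION 1. *The map $t\mapsto X(t)$, with values normed by $\|\cdot\|_2$, has $\beta$-Hölder norm at most $L$. Every $V$ in the closed linear span of the $X(t)$ satisfies $\mathbb EV^4\le L(\mathbb EV^2)^2$, and $\mathbb E\zeta_{ij}^4\le L$.*

ASSUMPTION 2. *For all $j\ne k$, $|\lambda_j-\lambda_k|\ge1/L$.*

ASSUMPTION 3. *The domain can be partitioned into intervals, called cells, of length at least $\ell$. On each cell $(a,b)$, either $\xi=0$, or*
$$|\xi(t)|\ge L^{-1}\min(t-a,b-t)^\alpha\quad\text{for all }t\in(a,b).$$
*Cells of the second kind are called active.*

ASSUMPTION 4. *In the grid design, $0\le\sigma\le L$. In the random design, $1/L\le\sigma\le L$ and $\beta\ge1/2$.*

The partition is unknown, and $\xi$ may change sign between active cells. No sparsity is imposed on the other eigenfunctions. The restriction $\alpha\ge\beta$ is automatic when a null interval exists, since $\xi$ inherits the smoothness of $X$.

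Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Throughout, $\eta\in(0,1/4)$ is fixed, and $L$ exceeds a constant depending on $k,\alpha,\beta$. The letters $c$ and $K$ denote positive constants that do not depend on $n,m,\sigma,\ell$ or the law in $\mathcal P$. Define
$$\epsilon(x)=\sqrt{\frac xn}+\iota m^{-\beta},\qquad \nu(x)=\left(\frac{\sigma^2x}{nm}\right)^{1/(2\alpha+1)},\qquad \delta(x)=\epsilon(x)^{1/(\alpha-\beta)}+\nu(x)+\frac\iota m,$$
where the first term of $\delta$ is zero if $\alpha=\beta$. Finally, put
$$x_\ell=\log(1/\ell),\qquad w=\epsilon(1)^{1/\alpha}+\nu(x_\ell).$$

THEOREM 1 (**Minimax Detection and Localization**). *Let Assumption 4 hold.*

- *(i) If $\ell\le cw$, every estimator of the number of null intervals is wrong with probability at least $1/4$ under some law in $\mathcal P$.*
- *(ii) If $\ell\ge Kw$ and $n\ge K\log m$, there is an estimator, depending on $\sigma$ and the parameters of $\mathcal P$, with the following property. Under every law in $\mathcal P$, with probability at least $1-\eta$, it finds the correct number of null intervals and $D(\widehat{\mathcal N},\mathcal N)\le K\delta(x_\ell)$.*
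- *(iii) If $\ell\ge Kw$, every estimator has $D(\widehat{\mathcal N},\mathcal N)\ge c\delta(x_\ell)$ with probability at least $1/4$ under some law in $\mathcal P$.*

*The laws in (i) and (iii) can be taken to have Gaussian curves and errors.*

Thus $w$ is the detection length and $\delta(x_\ell)$ is the minimax localization error, logarithmic factors included. The next result dispenses with knowledge of $\alpha$.

THEOREM 2 (**Adaptation**). *There are $c_0$ and $\kappa$, depending only on $L,r,\eta$, with the following property. Let Assumptions 1–4 hold, with $\beta\le r$ and $\ell\ge K\{\epsilon(\Lambda)^{1/\alpha}+\nu(\Lambda)\}$. Then, with probability at least $1-\eta$, Algorithm 2 finds the correct number of null intervals and $D(\widehat{\mathcal N},\mathcal N)\le K\delta(\Lambda)$.*

Algorithm 2 therefore loses at most a logarithmic factor. It loses only a constant when $\log(1/\ell)$ is comparable to $\log(nm)$.

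THEOREM 3 (**Exact Recovery**). *Let the curves be Gaussian and fully observed, with paths satisfying $\mathbb E\|X\|_\beta^2\le L^2$. Let Assumptions 2 and 3 hold with $\ell\ge Kn^{-1/(2\alpha)}$. For a suitable $\kappa=\kappa(L,\eta)$, Algorithm 1 with rule (2) satisfies, with probability at least $1-\eta$,*
$$\widehat{\mathcal N}=\mathcal N\quad\text{if }\alpha=\beta,\qquad\quad D(\widehat{\mathcal N},\mathcal N)\le Kn^{-1/\{2(\alpha-\beta)\}}\quad\text{if }\alpha>\beta.$$
*The second rate is minimax over this class.*

To compare this with iFPCA, call a function $f$ *$d$-accurate* if two conditions hold. It vanishes at distance more than $d$ from the support of $\xi$, and it is nonzero at almost every point at distance more than $d$ from the null intervals.

THEOREM 4 (**Limit of the Support Penalty**). *For each $\alpha>0$ there are a constant $c>0$ and a Gaussian process of rank two with the following properties. The process belongs to the class of Theorem 3 with $k=1$, $\beta=\alpha$, $\ell=1/100$ and some $L$. For every $n$ and $\eta$, with probability at least $1-\eta$, no maximizer of (1), for any $\gamma\ge0$ and $\rho\ge0$, is $c(\eta^2/n)^{1/(2\alpha)}$-accurate.*

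The statement is simultaneous in $(\gamma,\rho)$. It therefore covers cross-validation, and even tuning by an oracle that knows $\xi$.

## 5. Examples

Take $\ell$ fixed in this section.

*Cubic splines.* Let $X$ be Gaussian with finitely many cubic spline eigenfunctions and distinct positive eigenvalues, as in the first simulation design of Lin et al. (2016). Partitioning at the knots and isolated zeros of $\xi$ verifies the assumptions with $\alpha=\beta=3$. Complete curves then give exact recovery without knowledge of the knots. On a grid, Theorem 1 gives an error of order at most $m^{-1}+\{\sigma^2/(nm)\}^{1/7}$.

*Random designs.* For $\alpha>\beta\ge1/2$ the rate is $n^{-1/\{2(\alpha-\beta)\}}+(nm)^{-1/(2\alpha+1)}$. More measurements help until $m$ is of order $n^{(2\beta+1)/\{2(\alpha-\beta)\}}$. With Brownian roughness and linear departure from zero, the rate is $n^{-1}+(nm)^{-1/3}$.

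*Coarse grids.* If $\alpha>2\beta$, the term $m^{-\beta/(\alpha-\beta)}$ exceeds the grid spacing. Even unlimited noiseless curves then cannot identify the grid cell that contains an endpoint. The reason is that unobserved behavior between distant grid points can rotate the eigenfunctions and so move the endpoint.

## 6. Discussion

Detecting a null interval and locating its endpoints have different rates. The first depends on the size of the estimation error, and the second on how much that error varies over short distances. Theorem 4 shows that trading explained variance against support length can miss this distinction, even with a roughness penalty. That theorem concerns criterion (1) itself. It does not cover a finite spline approximation whose knots are chosen to include the true endpoints.

Our results assume a known mean and a fixed eigengap. They leave open random designs that are nonuniform or have $\beta<1/2$. The constant $\kappa$ supplied by the proofs is conservative, and we have not studied its numerical calibration.

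## 7. Supplementary Material

In the upper bounds, the conditions on $\ell$ and $n$ make $\epsilon(\Lambda)$ smaller than any prescribed constant once $K$ is large. We use this without further comment. Assumption 2 implies $\lambda\ge1/L$. The constants in Lemmas 1–3 depend only on $L,r,\eta$.

### S.1. *The Selection Step*

PROPOSITION 1. *Let Assumption 3 hold and $0<d\le\ell/8$. Suppose that*

- *(Q1) every null interval is quiet;*
- *(Q2) no quiet interval overlaps an active cell in length $\ell/8$ or more;*
- *(Q3) no quiet interval contains $[\tau-d,\tau+d]$ for an endpoint $\tau$ of a null interval.*

*Then Algorithm 1 finds the correct number of intervals, and $D(\widehat{\mathcal N},\mathcal N)\le d$.*

*Proof.* Let $I$ be quiet with length at least $\ell/2$. By (Q2) it contains no active cell. It therefore meets at most two active cells and exactly one null interval $N=(a,b)$, which it overlaps in length greater than $\ell/4$. By (Q3), $I\subset(a-d,b+d)$. These enlargements are disjoint for different $N$.

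Until an interval is selected from its enlargement, $N$ itself remains available. So such a selection is made, and the first one has length at least $b-a$. Its endpoints must then be within $d$ of $a$ and $b$. What remains of the enlargement has length at most $2d<\ell/2$, so there is no second selection. ∎

### S.2. *Scores and Contrasts*

We drop the curve index when considering a single curve.

LEMMA 1. *Let $A=(2/m)\sum f(T_j)Y_j$, summed over one parity, with $f$ bounded. Let $A'$ be a statistic of the same form for the other parity. Then $\mathbb E(A^2A'^2)\le L\,\mathbb EA^2\,\mathbb EA'^2$.*

*Proof.* In the grid and random designs, respectively, $\mathbb E(A^2\mid X)$ equals
$$\{\mathbb E(A\mid X)\}^2+\frac{4\sigma^2}{m^2}\sum f(T_j)^2,\qquad \Big(1-\frac2m\Big)\langle f,X\rangle^2+\frac2m\int f^2(X^2+\sigma^2).\tag{4}$$
Assumption 1 and Minkowski's inequality give $\|\mathbb E(A^2\mid X)\|_2\le L^{1/2}\mathbb EA^2$. Since $A$ and $A'$ are independent given $X$, the Cauchy–Schwarz inequality completes the proof. ∎

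LEMMA 2. *For small enough $c_0$, the following holds with probability at least $1-\eta/2$ over the first half of the sample. Conditionally on that half, $\mathbb E\widetilde Z^2\le K$ and*
$$\mathbb E(\widetilde Z\mid X)=a\langle X,\xi\rangle+V,\qquad |a|\ge1/2,\qquad\|V\|_2\le K\epsilon(1).$$

*Proof.* Put $\Delta=\widetilde{\mathcal C}-\mathcal C$ and $a=\langle\widetilde\xi,\xi\rangle$. Let $Q$ project onto $\xi^\perp$, and let $\widetilde\lambda$ be the eigenvalue of $\widetilde\xi$. Suppose $\|\Delta\|\le1/(4L)$. By Weyl's inequality, $\widetilde\lambda$ is at distance at least $3/(4L)$ from the spectrum of $\mathcal C$ on $\xi^\perp$. The same holds for $\lambda$ and the spectrum of $\widetilde{\mathcal C}$ on $\widetilde\xi^\perp$. The identities $(\widetilde{\mathcal C}-\lambda)\xi=\Delta\xi$ and $(\widetilde\lambda-\mathcal C)Q\widetilde\xi=Q\Delta\widetilde\xi$ then give
$$\|Q\widetilde\xi\|=(1-a^2)^{1/2}\le\tfrac{4L}3\|\Delta\xi\|,\qquad\|\mathcal C^{1/2}Q\widetilde\xi\|\le\tfrac{4L}3\|\mathcal C^{1/2}\Delta\widetilde\xi\|.$$
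In particular $|a|\ge1/2$. Substituting $\widetilde\xi=a\xi+Q\widetilde\xi$ and $\xi=\lambda^{-1/2}\mathcal C^{1/2}\xi$ yields
$$\|\langle X,Q\widetilde\xi\rangle\|_2=\|\mathcal C^{1/2}Q\widetilde\xi\|\le K\big(\|\mathcal C^{1/2}\Delta\mathcal C^{1/2}\|+\|\mathcal C^{1/2}\Delta\|^2\big).\tag{5}$$

*Grid design.* The interpolation weights are bounded and reproduce polynomials of degree less than $r$. For either parity, Taylor's theorem gives $\|\mathbb E\{\widetilde X(t)\mid X\}-X(t)\|_2\le Km^{-\beta}$, and $\mathbb E\widetilde X(t)^2\le K$. The kernel of $\widetilde{\mathcal C}$ thus has bias at most $Km^{-\beta}$ and, by Lemma 1, variance at most $K/n$ at every point. Hence $\|\Delta\|\le K\epsilon(1)$ with the required probability. Take
$$V=\langle X,Q\widetilde\xi\rangle+\langle\mathbb E(\widetilde X^{\rm o}\mid X)-X,\widetilde\xi\rangle$$
and apply (5). Also $\mathbb E\widetilde Z^2\le\mathbb E\|\widetilde X^{\rm o}\|^2\le K$.

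*Random design.* Let $P$ project onto the functions that are constant on each bin. Then $\mathbb E(\widetilde X\mid X)=PX$, and (4) gives $\mathbb E\langle\widetilde X,f\rangle^2\le K\|Pf\|^2$. In particular $\mathbb E\widetilde Z^2\le K$. Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_1=P\mathcal CP-\mathcal C$ and $\Delta_0$ is centered. Applying Lemma 1 and summing over orthonormal bases gives the Hilbert–Schmidt bounds
$$\mathbb E\|\Delta_0\|_{\rm HS}^2\le\frac{KJ^2}n,\qquad\mathbb E\|\mathcal C^{1/2}\Delta_0\|_{\rm HS}^2\le\frac{KJ}n,\qquad\mathbb E\|\mathcal C^{1/2}\Delta_0\mathcal C^{1/2}\|_{\rm HS}^2\le\frac Kn.$$
Let $\mathcal H=\mathcal C^{1/2}P\mathcal C^{1/2}$. Since $\beta\ge1/2$,
$$\|\mathcal C-\mathcal H\|=\|(1-P)\mathcal C^{1/2}\|^2\le\mathbb E\|X-PX\|^2\le K/J.$$
Therefore $\|\Delta_1\|\le KJ^{-1/2}$ and $\|\mathcal C^{1/2}\Delta_1\mathcal C^{1/2}\|=\|\mathcal H^2-\mathcal C^2\|\le K/J$.

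Choose $c_0$ small. By Markov's inequality, with probability at least $1-\eta/2$ we have $\|\Delta\|\le1/(4L)$, and (5) is at most $K(n^{-1/2}+J/n+1/J)\le Kn^{-1/2}$. Finally, $P\widetilde\xi=\widetilde\xi$, so we may take $V=\langle X,Q\widetilde\xi\rangle$. ∎

For the rest of S.2–S.4, condition on a first half for which Lemma 2 holds. Put $\mu=a\lambda$, so that $|\mu|\ge1/(2L)$. Define the linear functional $\psi[f]$ to be $(2/m)\sum_{j\text{ even}}\psi(j/m)f(j/m)$ in the grid design and $\int\psi f$ in the random design. Put $s_\psi=\|\psi[X]\|_2$ and $v_\psi=\|A(\psi)\|_2$, so that $s_\psi\le v_\psi$. A contrast of order $q$ annihilates polynomials of degree less than $q$, and Taylor's theorem gives
$$s_\psi\le Kh^{\min(\beta,q)}.\tag{6}$$

LEMMA 3. *Let $\psi$ be a contrast of width $h$, or the difference of two contrasts of order zero and widths $h$ and $2h$. If $1\le B\le n/4$, then with probability at least $1-e^{-B}$,*
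$$\begin{aligned}|\widehat\theta_B(\psi)-\mu\psi[\xi]|&\le K\{v_\psi\sqrt{B/n}+\iota m^{-\beta}s_\psi\}\\&\le K\big[\epsilon(B)s_\psi+h^\alpha\{\nu(B)/h\}^{\alpha+1/2}\big].\end{aligned}\tag{7}$$

*Proof.* Conditional independence given $X$ yields $\mathbb E\{A(\psi)\widetilde Z\}=\mu\psi[\xi]+\mathbb E(\psi[X]V)$. The last term is at most $Ks_\psi\epsilon(1)$ in absolute value. By Lemma 1, the variance of $A(\psi)\widetilde Z$ is at most $Kv_\psi^2$.

By Chebyshev's inequality, each group mean deviates from its expectation by more than $Kv_\psi\sqrt{B/n}$ with probability at most $p=e^{-2}/4$. The median does so with probability at most $2^Bp^{B/2}=e^{-B}$. This proves the first bound. The second follows from $v_\psi^2\le s_\psi^2+K\sigma^2/(mh)$, which is a consequence of (4) and Assumption 4. ∎

LEMMA 4. *Put $c_1=4^{-\alpha}/\{4L^2(r+1)\}$.*

- *(a) A contrast of order zero whose window lies in the closure of an active cell has $|\mu\psi[\xi]|\ge(r+1)c_1h^\alpha$.*
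- *(b) Let $\tau<1$ be the right endpoint of a null interval, and let $h$ be a width with $(r+2)h\le\ell$. Some contrast of order $r$ and width $h$, whose span ends in $(\tau,\tau+2h]$, has $|\mu\psi[\xi]|\ge c_1h^\alpha$. The mirror statement holds for left endpoints.*

*Proof.* (a) The function $\xi$ has constant sign on the cell. The middle half of the window carries half of the averaging weight, and there $|\xi|\ge(h/4)^\alpha/L$.

(b) Let $ih\le\tau<(i+1)h$. Let $a_0$ and $a_1$ be the averages of $\xi$, in the sense of $\psi[\cdot]$, on $(ih,(i+1)h]$ and on the next window. The $r$ preceding windows have average zero. The two contrasts ending in these windows therefore take the values $a_0$ and $a_1-ra_0$. One of them is at least $|a_1|/(r+1)$ in absolute value, and (a) applies to $a_1$. ∎

### S.3. *Proof of Theorem 1(ii)*

Take $r=\lceil\beta\rceil$ and write $x=x_\ell$. Assumption 4 gives $1/(nm)\le h_0\le K\min\{w,\delta(x)\}$. Also $x\le K\log n$, because $\ell\ge n^{-1/(2\alpha)}$. All group counts below are at most $K\Lambda$, so Lemma 3 applies.

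*Step 1: detection.* Choose a width $h_1\in(\ell/(40r),\ell/(20r)]$. To each window of width $h\in[h_1,1/2]$, assign as parent a nearest window of width $2h$. The difference of their order-zero contrasts has $s_\psi\le Kh^{\min(\beta,1)}$. The same bound holds for the single order-zero contrast of width greater than $1/2$.

Estimate all these quantities with $B_h=\lceil K_0\log(e/h)\rceil$ groups. For large $K_0$, (7) holds for all of them except with probability $\sum_hh^{-1}e^{-B_h}\le\eta/4$. Summing along each chain of parents estimates $\mu\psi[\xi]$ for every order-zero contrast of width $h_1$. The error is at most
$$K\sum_{h\ge h_1}\Big\{\epsilon(B_h)h^{\min(\beta,1)}+\sigma\sqrt{\frac{B_h}{nmh}}\Big\}\le K\Big\{\epsilon(1)+\sigma\sqrt{\frac x{nmh_1}}\Big\}<\frac{c_1h_1^\alpha}2,$$
where the last inequality uses $\ell\ge Kw$.

Flag a window if its estimate exceeds $c_1h_1^\alpha/2$ in absolute value. Call an interval quiet if it contains the closure of no flagged window. By Lemma 4(a), conditions (Q1)–(Q3) hold with $d=2h_1$. Proposition 1 gives the correct number of intervals, with every endpoint located within $2h_1$.

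*Step 2: localization.* Let $K_1$ be large. If $h_1<K_1\delta(x)$, we are done. Otherwise let $h_*$ be the least width that is at least $K_1\delta(x)$, so that $h_*\le2K_1\delta(x)$. For widths $h_*\le h\le h_1$, estimate the contrasts of order $r$ with $B_h'=\lceil K_0\{x+\log(h/h_*)\}\rceil$ groups.

We describe right endpoints; left endpoints are treated symmetrically. Consider the contrasts whose span ends within $10h$ of an interior endpoint $\tau$. There are at most 21 for each $\tau$ and $h$, and at most $1/\ell$ interior endpoints in all. For large $K_0$, (7) holds for all of them except with probability $21\ell^{-1}\sum_he^{-B_h'}\le\eta/4$.

Put $y=1+\log(h/h_*)$, so that $B_h'\le Kxy$. By (6) and (7), the error divided by $h^\alpha$ is at most
$$K\epsilon(B_h')h^{\beta-\alpha}+K\sqrt y\,\{\nu(x)/h\}^{\alpha+1/2}.$$
Since $h\ge K_1e^{y-1}\delta(x)$, the second term is uniformly small for large $K_1$. If $\alpha>\beta$, so is the first, because $\epsilon(B_h')\le K\sqrt y\,\delta(x)^{\alpha-\beta}$. If $\alpha=\beta$, the first term is at most $K\epsilon(\Lambda)$, which is also small. Thus all these errors are less than $c_1h^\alpha/2$.

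Now run through $h=h_1,h_1/2,\ldots,h_*$. Given the current estimate $\widehat\tau$, consider the contrasts of order $r$ and width $h$ whose span ends within $6h$ of $\widehat\tau$. Among those whose estimate exceeds $c_1h^\alpha/2$ in absolute value, take the one that ends first, and replace $\widehat\tau$ by its right end.

Suppose $|\widehat\tau-\tau|\le4h$ before this update. The contrasts under consideration that end at or before $\tau$ lie in the closure of the null interval, so none of them passes the threshold. By Lemma 4(b), one ending in $(\tau,\tau+2h]$ does. The new error is at most $2h=4(h/2)$, and the induction continues. The final error is at most $2h_*\le4K_1\delta(x)$.

Endpoints at $0$ or $1$ need no refinement. Interior endpoints are at distance at least $\ell$ from both, so a Step 1 estimate within $\ell/2$ of $0$ or $1$ is simply moved there. ∎

### S.4. *Proof of Theorem 2*

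We first control $\widehat v_B$. In the grid design, Assumption 1 and independence of the errors give $\mathbb EA(\psi)^4\le Kv_\psi^4$. In the random design, $A(\psi)-\psi[X]$ is an average of $m/2$ variables that are independent and centered given $X$. Expanding its fourth moment gives
$$\mathbb EA(\psi)^4\le K\{s_\psi^4+(mh)^{-2}+(mh)^{-3}\}\le Kv_\psi^4(1+\sqrt{n/m}).$$
Here we used $v_\psi^2\ge c/(mh)$, from (4), and $h\ge h_0$.

In either design, a group mean of $A(\psi)^2$ thus has variance at most $Kv_\psi^4\{\Lambda/n+\Lambda/\sqrt{nm}\}$, a small multiple of $v_\psi^4$. The median argument of Lemma 3 gives $v_\psi/2\le\widehat v_B(\psi)\le2v_\psi$ with probability at least $1-e^{-B}$. This bound and (7) hold for all contrasts except with probability $8nm\,e^{-B}\le\eta/2$.

On that event, (6) shows that for large $\kappa$ the error in (7) is at most the threshold in (3). This proves (Q1). If $m^{2\beta}\ge n$, then $m^{-\beta}s_\psi\le v_\psi/\sqrt n$, so the last term of (3) is not needed. Moreover, a contrast is significant whenever
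$$|\mu\psi[\xi]|>K\kappa\big[\epsilon(\Lambda)h^{\min(\beta,q)}+h^\alpha\{\nu(\Lambda)/h\}^{\alpha+1/2}\big].$$

Take $q=0$ and a width in $(\ell/64,\ell/32]$. Lemma 4(a) and the condition on $\ell$ give (Q2). Next take $q=r$ and a width in $[K_1\delta(\Lambda),2K_1\delta(\Lambda))$, with $K_1$ large. Lemma 4(b) gives (Q3) with $d=(r+2)h$. We have $d\le\ell/8$ because $\delta(\Lambda)\le2\{\epsilon(\Lambda)^{1/\alpha}+\nu(\Lambda)\}$. Proposition 1 completes the proof. ∎

### S.5. *Proof of Theorem 1(i) and (iii)*

We use two standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.5).

- If two laws have total variation distance at most $1/2$, every test errs with probability at least $1/4$ under one of them. Kullback–Leibler divergence at most $1/2$ suffices.
- Suppose that $P_0,\ldots,P_M$, with $M\ge2$, have parameters at mutual distance at least $h$, and that $\mathrm{KL}(P_j,P_0)\le(\log M)/100$ for all $j$. Then every estimator has error at least $h/2$ with probability at least $1/4$ under one of these laws.

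Take Gaussian errors. It suffices to treat $k=1$ with processes that vanish on $(3/4,1)$. For general $k$, add the same $k-1$ independent Gaussian components under every hypothesis, supported in $(3/4,1)$ and with larger, separated eigenvalues. This cannot make the hypotheses easier to distinguish.

Let $\phi(t)=\{t(1-t)\}^\alpha1_{(0,1)}(t)$. For $I=(a,a+h)$, put $\phi_I(t)=\phi\{(t-a)/h\}$, and let $\phi_0=\phi_{(0,1/4)}$. Sums of functions $h^\beta\phi_I$ over disjoint intervals have bounded $\beta$-Hölder norm. On $I$ we have $h^\alpha\phi_I(t)\ge2^{-\alpha}\operatorname{dist}(t,\partial I)^\alpha$. The constants needed below for membership in $\mathcal P$ depend only on $\alpha$ and $\beta$. The variables $Z_0,Z_1,\ldots$ are independent standard normal.

LEMMA 5. *Let $f_0\ge\phi_0$ and $u_1,\ldots,u_M\ge0$ have bounded $\beta$-Hölder norms. Suppose that the $u_j$ have disjoint supports and $\|u_j\|\le\|\phi_0\|/4$. There are Gaussian processes satisfying Assumptions 1 and 2 as follows.*

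- *(a) For $0<\theta\le c$, there are $M+1$ processes with first eigenfunctions proportional to $f_0$ and to $f_j=f_0+\theta u_j$. For $n$ complete curves, $\mathrm{KL}(P_j,P_0)\le Kn\theta^2$.*
- *(b) There are two processes that coincide on the grid, with first eigenfunctions proportional to $f_0$ and $f_0+\theta(u_1+g)$. Here $cm^{-\beta}\le\theta\le1$ and $0\le g\le\phi_0$.*

*Proof.* (a) Put $U=\sum_{i=1}^MZ_iu_i$, and for $0\le j\le M$ let
$$X^{(j)}=Z_0f_j+U-\langle U,f_j\rangle f_j/\|f_j\|^2.$$
The function $f_j$ is an eigenfunction with eigenvalue $\|f_j\|^2\ge\|\phi_0\|^2$. All other eigenvalues are at most $\|\phi_0\|^2/16$. Disjointness of the supports gives the mean-square Hölder bound uniformly in $M$.

Let $\mathbf b_j$ have entries $\langle u_i,f_j\rangle/\|f_j\|^2$, and let $\mathbf Z=(Z_1,\ldots,Z_M)^T$. The coefficients of $X^{(j)}$ on $f_0,u_1,\ldots,u_M$ are
$$\mathbf T_j(Z_0,\mathbf Z)=\big(Z_0-\mathbf b_j^T\mathbf Z,\ \ \mathbf Z+\theta(Z_0-\mathbf b_j^T\mathbf Z)\mathbf e_j\big),$$
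where $\mathbf e_j$ is the $j$th unit vector and $\mathbf e_0=0$. Bessel's inequality gives $|\mathbf b_j|\le K$ and $|\mathbf b_j-\mathbf b_0|\le K\theta$. Hence $\mathbf T_0^{-1}\mathbf T_j$ is within $K\theta$ of the identity in Frobenius norm. If $s_i$ are its singular values, the divergence for one coefficient vector is $\frac12\sum_i(s_i^2-1-\log s_i^2)\le K\theta^2$. This bounds the divergence for one curve.

(b) Let $g(t)=m^{-\beta}\sin^2(\pi mt)\phi_0(t)/4$. This function has bounded Hölder norm and vanishes on the grid. Also $q=\langle f_0,g\rangle\ge cm^{-\beta}$. Write $\bar u=u_1-af_0$ with $\bar u\perp f_0$, so that $0\le a\le1/4$. The processes
$$Z_0f_0+Z_1\bar u\qquad\text{and}\qquad Z_0f_0+Z_1(\bar u+g)$$
coincide on the grid, and the first has leading eigenfunction proportional to $f_0$.

The Gram matrix of $f_0$ and $\bar u+g$ has diagonal entries $p=\|f_0\|^2$ and $p'\le p/4$, and off-diagonal entry $q\le p/4$. Its eigengap is at least $3p/4$, and its leading eigenvalue $p_*$ lies in $[p,2p]$. Its leading eigenvector is $(1,s)$, where $s=q/(p_*-p')\in[q/(2p),1/3]$. The leading eigenfunction of the second process is therefore proportional to $(1-sa)f_0+s(u_1+g)$. Take $\theta=s/(1-sa)$. ∎

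Write $x=x_\ell$ and $M=\lfloor1/(8\ell)\rfloor$, so that $\log M\ge cx$. For $1\le j\le M$ let
$$I_j=(a_j,b_j)=\big(1/4+3j\ell,\ 1/4+(3j+1)\ell\big).$$

*Proof of (iii).* Since $\sqrt x\,\ell^\beta$ is bounded and $\epsilon(x)\le\sqrt x\,w^\alpha$, the condition $\ell\ge Kw$ implies $\delta(x)\le\ell/2$. Up to constants, $\delta(x)$ is the largest of
$$(x/n)^{1/\{2(\alpha-\beta)\}},\qquad\iota m^{-\beta/(\alpha-\beta)},\qquad\nu(x),\qquad\iota/m,$$
with the first two omitted when $\alpha=\beta$. Let $h$ be a small constant $c'$ times this largest term. Put
$$f_0=\phi_0+\ell^\alpha\sum_j\phi_{I_j},\qquad u_j=h^\beta\phi_{(b_j-h,b_j+h)}.$$

Suppose $h^{\alpha-\beta}\le\theta\le1$. After normalization, $f_j=f_0+\theta u_j$ satisfies Assumption 3, with the active cell $I_j$ extended to $(a_j,b_j+h)$. Indeed, for $t\le b_j-h/2$ we have $b_j-t\ge(b_j+h-t)/3$. On the rest of the extended cell, $\theta u_j(t)\ge8^{-\alpha}(b_j+h-t)^\alpha$. Adding $\theta g$ changes neither this conclusion nor the null intervals. The lists of null intervals of $f_0,\ldots,f_M$ are at mutual distance $h$.

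We now consider which term is largest.

1. For the first term, use Lemma 5(a) with $\theta=h^{\alpha-\beta}$. The divergences are at most $Kc'^{\,2(\alpha-\beta)}x$.
2. For the second, use Lemma 5(b). Its $\theta$ is at least $h^{\alpha-\beta}$ when $c'$ is small, and the two laws of the data are identical.
3. For the third, use the processes $Z_0f_j$ with $\theta=h^{\alpha-\beta}$. Conditioning on the scores and the design bounds the divergences by $nh^{2\alpha}(2mh+\iota)/(2\sigma^2)$. This is at most $2c'^{\,2\alpha}x$, since $\iota\le m\nu(x)$.
4. For the fourth, translate all the $I_j$ by at most $1/m$, so that $b_1$ is midway between grid points. With $\theta=h^{\alpha-\beta}$, the processes $Z_0f_0$ and $Z_0f_1$ coincide on the grid.

In each case, one of the two testing bounds proves (iii). ∎

*Proof of (i).* Here $\ell$ is at most a small constant $c'$ times the largest of $n^{-1/(2\alpha)}$, $\iota m^{-\beta/\alpha}$ and $\nu(x)$.

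If one of the first two is largest, take $f_0=\phi_0+\phi_{(1/4+\ell,1/2)}$ and the single perturbation $u_1=\phi_{(1/8,3/8)}/4$. The function $f_0$ has two null intervals. If $\ell^\alpha\le\theta\le1$, adding $\theta u_1$ turns $(1/4,1/4+\ell)$ into an active cell and leaves one null interval. Apply Lemma 5(a) with $\theta=\ell^\alpha$ in the first case, and Lemma 5(b) in the second.

If $\nu(x)$ is largest, compare $Z_0\phi_0$, which gives one null interval, with the processes $Z_0(\phi_0+\ell^\alpha\phi_{I_j})$, each of which gives two. Mix the latter uniformly over $j$. Condition on the scores and the design, and standardize the errors. The alternatives become Gaussian shifts in orthogonal directions. Their squared lengths $R_j$ satisfy
$$\mathbb ER_j\le n\ell^{2\alpha}(m\ell+\iota)/\sigma^2\le2c'^{\,2\alpha}x.$$
For small $c'$, the expected fraction of indices with $R_j>\frac12\log M$ is at most $1/4$. Replace those alternatives by the null law. The modified conditional mixture has $\chi^2$ divergence at most $(\sqrt M-1)/M\le1/4$ from the null law, and hence total variation distance at most $1/4$. The original mixture is therefore within total variation distance $1/2$ of the null law. ∎

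### S.6. *Proof of Theorem 3*

We pass from an $L^2$ bound to a stronger norm through the eigenvalue equation, as Holzmann and Wilk (2026) do for the supremum norm. Write $X_i=Z_i\xi+U_i$, where now $Z_i=\langle X_i,\xi\rangle$. By Gaussianity, $U_i$ is independent of $Z_i$. The identity $\lambda\xi=\mathbb E(Z_iX_i)$ gives $\|\xi\|_\beta\le K$, so $\mathbb E\|U_i\|_\beta^2\le K$.

We have $\mathbb E\|\widehat{\mathcal C}-\mathcal C\|_{\rm HS}^2\le K/n$. As in Lemma 2, it follows that $|\widehat\lambda-\lambda|+\|\widehat\xi-\xi\|\le Kn^{-1/2}$ with probability at least $1-\eta/2$, for a suitable sign of $\widehat\xi$. Next,
$$\widehat\lambda\widehat\xi=\Big(\frac1n\sum_iZ_i^2\Big)\xi+\frac1n\sum_iZ_iU_i+\frac1n\sum_i\langle X_i,\widehat\xi-\xi\rangle X_i.$$
The coefficient of $\xi$ has mean $\lambda$ and variance $2\lambda^2/n$. Given the scores, the second term has the law of $n^{-1}(\sum_iZ_i^2)^{1/2}U_1$. The third has Hölder norm at most $\|\widehat\xi-\xi\|\,n^{-1}\sum_i\|X_i\|_\beta^2$. By Markov's inequality, $\|\widehat\xi-\xi\|_\beta\le\kappa n^{-1/2}$ with probability at least $1-\eta$.

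On this event (Q1) holds, and every quiet $I$ has $\|\xi\|_{\beta,I}\le2\kappa n^{-1/2}$. An overlap of length $\ell/8$ with an active cell contains a point where $|\xi|\ge(\ell/16)^\alpha/L$, so (Q2) holds.

Suppose a quiet interval contains $[\tau-d,\tau+d]$, with $0<d\le\ell/8$. The derivatives of $\xi$ up to order $\beta'$ vanish at $\tau$. Taylor's theorem on the active side gives
$$d^\alpha/L\le2\kappa n^{-1/2}d^\beta.$$
For $\alpha>\beta$ this fails at $d=Kn^{-1/\{2(\alpha-\beta)\}}$. For $\alpha=\beta$ it fails for every $d>0$, since $n>4\kappa^2L^2$. Proposition 1 gives both upper bounds.

For the lower bound, use case 1 in the proof of Theorem 1(iii), with the single perturbation $u_1$ and $\theta=h^{\alpha-\beta}=cn^{-1/2}$. The two processes have bounded rank and satisfy the pathwise condition. Their divergence for complete curves is at most $1/2$. ∎

### S.7. *Proof of Theorem 4*

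In this proof let $I_1=(1/8,2/8)$, $I_2=(3/8,4/8)$, $I_3=(5/8,6/8)$ and $\phi_j=\phi_{I_j}$. With $Z,Z'$ independent standard normal and a constant $M\ge2$ to be chosen, put
$$X=Z(\phi_1+M\phi_2)+Z'\phi_3.$$
Then $\xi_1$ is proportional to $\phi_1+M\phi_2$, and $X$ belongs to the stated class.

Put $b=\sum_iZ_iZ_i'/\sum_iZ_i^2$. The variable $\sqrt n\,b$ has a Student distribution, so $|b|>\eta/\sqrt n$ with probability at least $1-\eta$. It suffices to show that a $d$-accurate maximizer with $0<d\le1/100$ forces $d\ge c|b|^{1/\alpha}$. The constants below depend only on $\alpha$.

*Reduction to a quadratic problem.* Let $g=\phi_1+M\phi_2+b\phi_3$ and $a=n^{-1}\sum_iZ_i^2$. Completing the square gives
$$\langle v,\widehat{\mathcal C}v\rangle=a\langle v,g\rangle^2+a'\langle v,\phi_3\rangle^2,\qquad a'\ge0.$$
A $d$-accurate maximizer vanishes on $I_3$, so it also maximizes $\langle v,g\rangle^2/\|v\|_\gamma^2-\rho'S(v)$, where $\rho'=\rho/a$. It is not orthogonal to $g$, since otherwise a narrow bump in $I_1$ would do better. Optimizing over scalar multiples shows that a nonzero multiple $f$ of it maximizes
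$$G(v)-\rho'S(v),\qquad G(v)=2\langle v,g\rangle-\|v\|_\gamma^2,$$
over nonzero $v\in W_2^2$. Write $f=f_1+f_2$, with $f_j$ supported within distance $d$ of $I_j$. Both parts are nonzero. Put
$$s=\gamma^{1/4},\qquad\bar s=\min(s,1/100),\qquad\bar\rho=\rho'(1+\gamma).$$

*Step 1: $\bar\rho\ge cb^2$.* Add to $f$ the best multiple of a fixed smooth nonnegative bump in $I_3$. This raises $G$ by at least $cb^2/(1+\gamma)$ and raises the penalty by at most $\rho'$. Optimality of $f$ gives the claim.

*Step 2: $\bar\rho\le K(\bar s+d)^{2\alpha}$.* If $s\ge1/100$, delete $f_1$. This saves at least $\rho'/10$ in penalty. Since $\|f_1\|\le\|f_1''\|$, it costs
$$G(f_1)\le\langle f_1,\phi_1\rangle^2/\|f_1\|_\gamma^2\le1/(1+\gamma).$$
Hence $\bar\rho\le10$, as required.

If $s<1/100$, put $R=s+2d$. Let $F$ be the square-integrable solution of $F+\gamma F''''=\phi_1$ on $\mathbb R$. For $s>0$ it is the convolution of $\phi_1$ with the kernel of Silverman (1984),
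$$(2s)^{-1}e^{-|t|/(\sqrt2s)}\sin\{|t|/(\sqrt2s)+\pi/4\}.$$
For $j\le2$, the $j$th derivative of this kernel is bounded by $Ks^{-1-j}e^{-|t|/(2s)}$. Therefore, at points outside $I_1$ or within $2R$ of its ends,
$$s^j|F^{(j)}(t)|\le KR^\alpha e^{-\operatorname{dist}(t,I_1)/(2s)}.$$

Take a smooth cutoff $\chi$ that vanishes outside $I_1$ and within $R$ of its ends. Let it equal one on the part of $I_1$ at distance at least $2R$ from the ends, with $|\chi^{(j)}|\le KR^{-j}$. With norms taken on $\mathbb R$, the last display gives $\|(1-\chi)F\|_\gamma^2\le KR^{2\alpha+1}$. This also holds for $s=0$, when $F=\phi_1$.

For $v$ supported within distance $d$ of $I_1$, integration by parts gives $G(v)=\|F\|_\gamma^2-\|F-v\|_\gamma^2$. Replacing $f_1$ by $\chi F$ thus lowers $G$ by at most $KR^{2\alpha+1}$. It shortens the support by at least $2R-2d\ge R$. Hence $\rho'\le KR^{2\alpha}$, as required.

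*Step 3: if $d\le\bar s$, then $\bar\rho\ge cM^2\bar s^{2\alpha}$.* The complex function
$$\omega(t)=\exp\{-e^{i\pi/4}(t-3/8)/s\}$$
solves $\omega+\gamma\omega''''=0$. Now take $\chi$ equal to one within distance $\bar s$ of $I_2$ and zero beyond distance $2\bar s$, with $|\chi^{(j)}|\le K\bar s^{-j}$. Integration by parts gives $\langle f,\chi\omega\rangle_\gamma=\langle f_2,\omega\rangle_\gamma=0$. The integral of $|\omega|^2$ over the support of $\chi$ is at most $K\bar s$, so $\|\chi\omega\|_\gamma^2\le K(1+\gamma)\bar s$.

Moreover, $|\int g\chi\omega|=(M/8)|\Phi(z)|$, where $z=e^{i\pi/4}/(8s)$ and
$$\Phi(z)=\int_0^1\phi(t)e^{-zt}\,dt=\sqrt\pi\,\Gamma(\alpha+1)z^{-\alpha-1/2}e^{-z/2}\,\mathrm I_{\alpha+1/2}(z/2).$$
Here $\mathrm I_{\alpha+1/2}$ is the modified Bessel function, whose zeros lie on the imaginary axis (Watson, 1944, Sections 3.71 and 15.25). So $\Phi$ has no zero on the ray $\arg z=\pi/4$. Also $\Phi(0)>0$, and $\Phi(z)\sim\Gamma(\alpha+1)z^{-\alpha-1}$ at infinity along this ray. It follows that $|\int g\chi\omega|\ge cM\bar s^{\alpha+1}$.

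Adding the best multiple of the real or imaginary part of $\chi\omega$ therefore raises $G$ by at least $cM^2\bar s^{2\alpha+1}/(1+\gamma)$. By $d$-accuracy, it lengthens the support by at most $4\bar s+2d\le6\bar s$. Optimality of $f$ gives the claim.

Fix $M$ so large that Steps 2 and 3 are incompatible when $d\le\bar s$. Then $d>\bar s$, and Steps 1 and 2 give $cb^2\le\bar\rho\le Kd^{2\alpha}$. ∎

## References

Battagliola, M. L. and Bauer, J. O. (2025). Localized functional principal component analysis based on covariance structure. arXiv:2506.02836.

Belhakem, R., Picard, F., Rivoirard, V., and Roche, A. (2025). Minimax estimation of functional principal components from noisy discretized functional data. arXiv:2110.12739.

Bourarach, N., Picard, F., Rivoirard, V., and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: The case of smooth processes. arXiv:2605.06417.

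Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* **39**, 2330–2355.

Chen, K. and Lei, J. (2015). Localized functional principal component analysis. *Journal of the American Statistical Association* **110**, 1266–1275.

Davis, B. and Monroe, I. (1984). Randomly started signals with white noise. *The Annals of Probability* **12**, 922–925.

Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. *Journal of the Royal Statistical Society, Series B* **76**, 495–580.

Hall, P. and Vial, C. (2006). Assessing extrema of empirical principal component functions. *The Annals of Statistics* **34**, 1518–1544.

Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

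James, G. M., Wang, J., and Zhu, J. (2009). Functional linear regression that's interpretable. *The Annals of Statistics* **37**, 2083–2108.

Kneip, A., Poß, D., and Sarda, P. (2016). Functional linear regression with points of impact. *The Annals of Statistics* **44**, 1–30.

Lin, Z., Wang, L., and Cao, J. (2016). Interpretable functional principal component analysis. *Biometrics* **72**, 846–854.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics* **19**, 1145–1190.

Mallik, A., Banerjee, M., and Sen, B. (2013). Asymptotics for p-value based threshold estimation in regression settings. *Electronic Journal of Statistics* **7**, 2477–2515.

Nie, Y. and Cao, J. (2020). Sparse functional principal component analysis in a new regression framework. *Computational Statistics and Data Analysis* **152**, 107016.

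Raimondo, M. (1998). Minimax estimation of sharp change points. *The Annals of Statistics* **26**, 1379–1397.

Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *The Annals of Statistics* **12**, 898–916.

Silverman, B. W. (1996). Smoothed functional principal components analysis by choice of norm. *The Annals of Statistics* **24**, 1–24.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd edition. Cambridge: Cambridge University Press.

Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
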